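# Individually Fair Facility Location in Euclidean Space: Nearly Logarithmic Hardness Below Radius Factor √3

Claude

*Autonomous unpublished manuscript*

## Abstract

In individually fair facility location, each client must be served within its own radius, at minimum opening and connection cost. Dabas, Khuller and Maiti proved that in general metrics a radius violation below three forces a logarithmic loss in cost. We show that almost all of this loss survives in high-dimensional Euclidean space. For every fixed violation below $\sqrt3$ and every $\delta>0$, no polynomial-time algorithm achieves cost factor $(\log n)^{1-\delta}$, unless NP has randomized quasi-polynomial-time algorithms. Under the randomized Exponential Time Hypothesis, the bound rises to $\log n/(\log\log n)^{O(1)}$. The natural LP has a gap of this form unconditionally. The bounds hold with equal opening costs, equal radii and dimension $O(\log n)$.

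Neither parameter can be improved by much. Cost factor $O(\log n)$ is known to be achievable with no violation, and we give a constant-cost algorithm for every fixed violation above $\sqrt3$. Under the first assumption, the best cost factor therefore drops from $(\log n)^{1-o(1)}$ to a constant as the violation crosses $\sqrt3$.

## 1 Introduction

Facility location asks for a set of facilities that minimizes the opening costs plus the distances from clients to their nearest open facilities. This objective does not protect any single client. Individual fairness, in the sense of Jung, Kannan and Lutz [2], gives each client a radius within which some facility must open.

Dabas, Khuller and Maiti [1] determined how far the radii must be relaxed in general metrics. With radii stretched by three, they obtain cost factor $1.725$. With any smaller stretch, a sublogarithmic cost factor is NP-hard. Their hard instances encode an arbitrary set system using distances $1$, $2$ and $3$. On Euclidean data they observe nearly optimal costs with almost no violation, and they note that the hard instances are not geometric.

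This raises the question of whether Euclidean geometry removes the logarithmic barrier once a small violation is allowed. There is reason to hope so. If balls may be enlarged by a fixed factor, they can no longer cut out arbitrary subsets of a large point set, whatever the dimension. The direct encoding of Set Cover is then unavailable.

We show that the barrier nevertheless remains, nearly at full strength, for every violation below $\sqrt3$.

### 1.1 Problem definition and our results

The facilities $F$ and clients $C$ are points with rational coordinates in a Euclidean space whose dimension is part of the input. Write $d$ for distance and $n=|F|+|C|$. Facility $i$ has opening cost $f_i\ge0$, and client $j$ has radius $R_j\ge0$. The cost of $S\subseteq F$ is $\sum_{i\in S}f_i+\sum_{j\in C}d(j,S)$. Let $\mathrm{OPT}$ be the least cost subject to $d(j,S)\le R_j$ for all $j$. All instances are assumed feasible.

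**Definition (Bicriteria approximation).** A $(\rho,\beta)$-approximation returns a set $S$ of cost at most $\rho\,\mathrm{OPT}$ with $d(j,S)\le\beta R_j$ for all $j$. A randomized algorithm must do so with probability at least $2/3$.

As in [1], the restricted LP has a variable $x_{ij}$ only when $d(i,j)\le R_j$:

$$
\mathrm{LP}=\min\Big\{\sum_i f_iy_i+\sum_{i,j}d(i,j)x_{ij}\ :\ \sum_i x_{ij}=1\ \ (j\in C),\quad 0\le x_{ij}\le y_i\Big\}.\tag{1}
$$

Our main result is the following.

**Theorem 1.** *Fix $1\le\beta<\sqrt3$ and an integer $h\ge1$ with $\beta^2<3-2^{1-h}$. The following hold for Euclidean instances with equal opening costs, equal radii and dimension $O(\log n)$.*

*(a) For every fixed $\delta>0$, there is no randomized polynomial-time $((\log n)^{1-\delta},\beta)$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}})$.*

*(b) There is no randomized polynomial-time $(\log n/(\log\log n)^{h+4},\beta)$-approximation, unless the randomized Exponential Time Hypothesis (ETH) fails.*

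*(c) For infinitely many $n$, there is an instance in which every solution with radius factor $\beta$ costs $\Omega(\log n/(\log\log n)^{h+1})\cdot\mathrm{LP}$.*

The greedy algorithm of Hochbaum [3], run on the admissible pairs, is an $(O(\log n),1)$-approximation. Thus (b) is tight up to a power of $\log\log n$.

The proof has three steps. We first construct a vertex cover instance with gap $\Omega(\gamma)$ whose hyperedges have size only $O(\gamma\log\gamma)$. We next show that randomly labeling a system of lines reproduces the cover number of a hypergraph, up to scaling and a constant factor. Finally, we construct a small system of lines with a Euclidean embedding in which nonincident pairs are almost $\sqrt3$ times as far apart as incident pairs.

The range of $\beta$ cannot be extended past $\sqrt3$.

**Theorem 2.** *For every rational $0<\varepsilon\le1$, there is a deterministic polynomial-time $(O(\varepsilon^{-2}),\sqrt3+\varepsilon)$-approximation for Euclidean instances with arbitrary opening costs, radii and dimension.*

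### 1.2 Related work and comparison

Without radii, metric facility location can be approximated at the hardness threshold $1.463\ldots$ [4]. The Euclidean case is studied in [5].

For Euclidean $k$-supplier, which allows exactly $k$ facilities, the best radius factor lies between $\sqrt7$ [6] and $1+\sqrt3$ [7]. The upper bound extends to client-specific radii [8]. Those results do not address how many additional facilities a smaller radius factor requires.

The closest lower-bound techniques are those of Cohen-Addad and Karthik [9] and Cohen-Addad, Karthik and Lee [10], who embed covering problems into $\ell_p$ spaces. Applied to hypergraph vertex cover, their embeddings give a constant-factor bound for fixed $\beta>1$. The ratio $\sqrt3$ arises in [10] from covering $z$-sets by $(z-1)$-subsets, whose minimization version is studied in [11].

That geometry appears too large to give Theorem 1. In its partite form, clients are points of $[s]^z$ and facilities are axis-parallel lines. Such instances can be approximated within $\min\{z,1+\ln s\}$, which is $O(\sqrt{\log n})$ when $\log n=\Theta(z\log s)$. Our system has $z$ directions but only $s^{\operatorname{polylog}z}$ points.

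We use several ideas from earlier work:

- Section 2.1 follows the biased long-code reductions of [12, 13], with a pairwise independent family in place of the long code.
- Section 2.2 is a hypergraph container argument in the spirit of [14, 15].
- Section 2.3 is modeled on the short code [16] and on the connection between locally testable codes and $\ell_1$ embeddings [17].
- Section 3 combines LP filtering [18], Frank–Wolfe averaging [19], and the idea from [7] of choosing representatives with bounded overlap.

### 1.3 Organization

Section 2 proves Theorem 1 and treats the endpoint $\sqrt3$ and other norms. Section 3 proves Theorem 2.

## 2 Hardness of Euclidean Individually Fair Facility Location

For a hypergraph $H$, let $\tau(H)$ be the least number of vertices meeting every edge.

### 2.1 A covering problem with small edges

We use the following standard consequence of the PCP theorem and parallel repetition [20, 21, 22]. For every integer $\gamma\ge2$, a 3SAT formula of length $N$ can be converted in time $N^{O(\log\gamma)}$ into a Label Cover instance. It consists of a regular bipartite graph $(A,B,E)$ with $|A|=|B|$, an alphabet $\Sigma$ of size $\gamma^{O(1)}$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\sigma$ satisfies $e=(a,b)$ if $\pi_e(\sigma_a)=\sigma_b$.

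If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a $1/(512\gamma^2)$ fraction. The usual instances are biregular. Taking $|B|$ copies of each vertex of $A$ and $|A|$ copies of each vertex of $B$ equalizes the sides and preserves the value.

**Lemma 3.** *Let $\gamma\ge2$ be a power of two. From a formula of length $N$ one can construct a hypergraph $H$ on $|V|=N^{O(\log\gamma)}$ vertices, with nonempty edges of size at most $k=O(\gamma\log\gamma)$, in time $|V|^{O(k)}$. If the formula is satisfiable, then $\tau(H)\le|V|/\gamma$. Otherwise $\tau(H)>|V|/8$.*

*Proof.* Let $P$ be the least power of two with $P\ge\max\{|\Sigma|,\gamma\}$. Identify $\Sigma$ with a subset of $\mathbb F_P$, and fix $J\subseteq\mathbb F_P$ of size $P/\gamma$. Let $\mathcal S$ be the indexed family of the $P^2$ sets
$$\{\sigma\in\Sigma:\alpha\sigma+\alpha'\in J\},\qquad \alpha,\alpha'\in\mathbb F_P.$$
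A random member contains each label with probability $1/\gamma$, pairwise independently.

Put $g=\lceil2\gamma\ln|\Sigma|\rceil$. We claim that any subfamily containing at least half of $\mathcal S$ has at most $g$ members that together miss fewer than $16\gamma$ labels. Let $Y$ be the set of labels not yet covered, and suppose $|Y|\ge16\gamma$. By Chebyshev's inequality, the fraction of $\mathcal S$ covering fewer than $|Y|/(2\gamma)$ elements of $Y$ is at most $4\gamma/|Y|\le1/4$. Some member of the subfamily therefore covers at least that many. Since $|\Sigma|(1-1/(2\gamma))^g\le1$, the greedy process stops within $g$ steps.

Let $V=(A\cup B)\times\mathcal S$. Consider $e=(a,b)\in E$ and subfamilies $\mathcal A,\mathcal B\subseteq\mathcal S$, each of size at most $g$. Include the edge $(\{a\}\times\mathcal A)\cup(\{b\}\times\mathcal B)$ in $H$ whenever
$$\sigma\in\textstyle\bigcup\mathcal A\quad\text{or}\quad\pi_e(\sigma)\in\bigcup\mathcal B\qquad\text{for every }\sigma\in\Sigma.$$
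Thus we may take $k=2g$. A satisfying labeling gives the cover $\{(a,S):\sigma_a\in S\}$, which has size $|V|/\gamma$.

Conversely, let $U$ be a cover with $|U|\le|V|/8$. Call $a\in A\cup B$ *light* if $U$ contains at most half of $\{a\}\times\mathcal S$. At most $|A|/2$ vertices are not light, so at least half of $E$ has two light endpoints.

For each light $a$, apply the claim to the sets $S$ with $(a,S)\notin U$, and let $Y_a$ be the set of missed labels. If $e=(a,b)$ has light endpoints, the two chosen subfamilies cannot form an edge of $H$, because $U$ would miss it. Hence some $\sigma\in Y_a$ has $\pi_e(\sigma)\in Y_b$. Choosing labels uniformly from the nonempty sets $Y_a$ satisfies at least a $\frac12(16\gamma)^{-2}$ fraction of $E$ in expectation. The formula is therefore satisfiable. ∎

### 2.2 Hiding a hypergraph among lines

A *$(z,s)$-system* is a finite set $X$ of points with $z\ge2$ partitions $\mathcal L_1,\dots,\mathcal L_z$ into *lines* of size $s$. Two lines from different partitions must share at most one point. Each partition has $L=|X|/s\ge s$ lines.

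Let $H$ be a hypergraph on $V$ with nonempty edges of size at most $k$. Put $\Lambda=V\cup\{\bot\}$ and $q=|\Lambda|$. Give every line $\ell$ an independent uniform label $\lambda(\ell)\in\Lambda$.

The *facilities* are the lines whose label is not $\bot$. The *clients* are the points whose $z$ lines carry all the vertices of some edge of $H$. Let $\tau_\lambda$ be the least number of facilities whose union contains every client.

**Proposition 4.** *Suppose $z\ge2k$ and $s\ge(20zq^2)^{6z}$, and put $\kappa=zL/q$. With probability at least $9/10$,*
$$\tfrac14\kappa\,\tau(H)\le\tau_\lambda\le2\kappa\,\tau(H).$$

The lower bound is the substantial part, since a cover may depend on the labels in an arbitrary way. We replace the cover, one partition at a time, by an object with a description too short to be correlated with the labels.

We may assume that $H$ has an edge. Set
$$\eta=\frac1{20zq^2},\qquad\theta_j=\Big(\frac{\eta}{4q}\Big)^{z-j+1}\quad(0\le j\le z).$$

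A *list assignment* $M$ gives each line a set $M(\ell)\subseteq\Lambda$. A point is *bad* for $M$ if one label can be chosen from each of its $z$ lists so that the chosen labels include an edge of $H$. For $\ell\in\mathcal L_j$ and $v\in\Lambda$, let $b_M(\ell,v)$ be the fraction of points of $\ell$ that are bad after $M(\ell)$ is replaced by $\{v\}$. This number depends only on the lists outside $\mathcal L_j$.

**Lemma 5.** *For every $1\le j\le z$ and $v\in\Lambda$, there is a family $\mathcal F_{j,v}$ of at most $e^{\eta^2L}$ subsets of $\mathcal L_j$, not depending on $\lambda$, with the following property. For every $M$, some $B\in\mathcal F_{j,v}$ satisfies*
$$b_M(\ell,v)\ge2\theta_j\ \Rightarrow\ \ell\in B,\qquad b_M(\ell,v)\le\theta_j/2\ \Rightarrow\ \ell\notin B$$
*for all but at most $\eta L$ lines $\ell\in\mathcal L_j$.*

*Proof.* Put $p=\eta^4$ and $\mu=\theta_jsp^{z-1}$. Since $\theta_j\ge\eta^{2z}$ and $s\ge\eta^{-6z}$, we have $\mu\ge\eta^{-4}\ge6/\eta$.

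Form a sample $T$ by taking each line outside $\mathcal L_j$ independently with probability $p$. For $\ell\in\mathcal L_j$, let $Z_\ell$ count the points that contribute to $b_M(\ell,v)$ and have all their other $z-1$ lines in $T$. Define $B=\{\ell:Z_\ell\ge\mu\}$. This set is determined by $T$ and the lists on $T$.

Distinct points of $\ell$ share no other line. Hence $Z_\ell$ is binomial with mean $b_M(\ell,v)sp^{z-1}$. If the mean is at least $2\mu$ or at most $\mu/2$, Chebyshev's inequality shows that $\ell$ is misclassified with probability at most $2/\mu\le\eta/3$. By Markov's inequality, some outcome has at most $\eta L$ misclassified lines and $|T|\le3pzL$.

Let $\mathcal F_{j,v}$ consist of all sets $B$ arising from samples of at most that size, with arbitrary lists. Then
$$|\mathcal F_{j,v}|\le\sum_{i\le3pzL}\binom{zL}{i}2^{qi}\le\Big(\frac{2^q}{p}\Big)^{3pzL}(1+p)^{zL}\le e^{3pzL(q+1+\ln(1/p))}.$$
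Since $q+1+\ln(1/p)\le5/\eta$, the exponent is at most $15z\eta^3L\le\eta^2L$. ∎

*Proof of Proposition 4.* For fixed $B\subseteq\mathcal L_j$ and $v\in\Lambda$, Hoeffding's inequality gives
$$\Big|\,|B\cap\lambda^{-1}(v)|-|B|/q\,\Big|\le\eta L\tag{2}$$
except with probability $2e^{-2\eta^2L}$. A union bound gives (2) for all $j$, all $v$ and all $B\in\mathcal F_{j,v}\cup\{\mathcal L_j\}$, except with probability $4zqe^{-\eta^2L}\le1/10$. Fix such a labeling.

By (2), each label occurs on at most $2\kappa$ lines. The lines labeled by a minimum vertex cover contain every client, which proves the upper bound.

For the lower bound, let $O$ be a set of facilities containing every client. Let $o_{j,v}$ count its lines in $\mathcal L_j$ with label $v$. In particular, $o_{j,\bot}=0$. Define
$$M_0(\ell)=\begin{cases}\varnothing,&\ell\in O,\\ \{\lambda(\ell)\},&\ell\notin O.\end{cases}$$
A bad point for $M_0$ would be an uncovered client, so there is none.

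For $j=1,\dots,z$, obtain $M_j$ from $M_{j-1}$ by changing only the lists on $\mathcal L_j$:
$$M_j(\ell)=\{v\in\Lambda:b_{M_{j-1}}(\ell,v)<2\theta_j\}.$$
Each line of $\mathcal L_j$ then contains at most $2q\theta_js$ bad points. Thus $M_j$ has at most $2q\theta_j|X|$ bad points, and this also holds for $j=0$.

We next bound how often a label is missing from the new lists. Fix $j$ and $v$, and take the set $B$ given by Lemma 5 for $M_{j-1}$. A line of $B$ with label $v$ falls into one of three cases:

1. It belongs to $O$. There are at most $o_{j,v}$ such lines.
2. It is an exception in Lemma 5. There are at most $\eta L$ such lines.
3. It has $M_{j-1}(\ell)=\{v\}$ and contains more than $\theta_js/2$ points that are bad for $M_{j-1}$. There are at most $2q\theta_{j-1}|X|/(\theta_js/2)=\eta L$ such lines.

By (2), $|B|\le q(o_{j,v}+3\eta L)$. All but $\eta L$ of the lines of $\mathcal L_j$ whose new list misses $v$ belong to $B$. Later steps do not change these lists, so
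$$|\{\ell\in\mathcal L_j:v\notin M_z(\ell)\}|\le q\,o_{j,v}+4q\eta L.\tag{3}$$

Choose $x\in X$ uniformly, and consider its $z$ lists under $M_z$. The point is bad with probability at most $\eta/2$. By (3), one of its lists misses $\bot$ with probability at most $4zq\eta\le1/10$. With probability at least $3/4$, neither event occurs.

For such a point, let $U$ be the set of vertices missing from more than $z/2$ of its lists. Suppose an edge of $H$ avoids $U$. Each of its at most $k$ vertices appears in at least $z/2\ge k$ lists. We can choose these vertices from distinct lists and choose $\bot$ from the others, which makes $x$ bad. Hence $U$ is a vertex cover.

Consequently, the expected number of pairs $(j,v)$ with $v\in V$ missing from the $j$-th list of $x$ is at least $\frac34\cdot\frac z2\tau(H)$. Summing (3) gives
$$\frac38z\,\tau(H)\le\frac{q|O|}{L}+4zq^2\eta=\frac{q|O|}{L}+\frac15.$$
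Since $z\tau(H)\ge2$, it follows that $|O|\ge\kappa\,\tau(H)/4$. ∎

### 2.3 A small Euclidean system of lines

Fix $h\ge1$. Let $W$ be the vector space of $h$-linear forms $w:(\mathbb F_2^m)^h\to\mathbb F_2$ that are invariant under permuting their arguments. Its dimension is at most $m^h$. For nonzero $a\in\mathbb F_2^m$, define
$$u_a(b_1,\dots,b_h)=\prod_{i=1}^h\langle a,b_i\rangle.$$
These are distinct nonzero members of $W$. Each equals one on a $2^{-h}$ fraction of inputs.

**Lemma 6.** *For $w\in W\setminus\{0,u_a\}$ and uniform $b=(b_1,\dots,b_h)$,*
$$\Pr[u_a(b)=0\text{ and }w(b)=1]\ge2^{-h}(1-2^{-h}).$$

*Proof.* Choose $e$ with $\langle a,e\rangle=1$. Write $b_i=\xi_ie+c_i$, where $\xi_i\in\mathbb F_2$ and $c_i\in a^\perp$ are independent and uniform. Then $u_a(b)=\prod_i\xi_i$.

For $0\le r\le h$, define an $r$-linear form on $a^\perp$ by $w_r(c_1,\dots,c_r)=w(c_1,\dots,c_r,e,\dots,e)$. Multilinearity and symmetry give
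$$w(b)=\sum_{I\subseteq[h]}\Big(\prod_{i\notin I}\xi_i\Big)\,w_{|I|}\big((c_i)_{i\in I}\big).\tag{4}$$
If $w_r=0$ for every $r\ge1$, then $w\in\{0,u_a\}$. We may therefore take the largest $r\ge1$ with $w_r\ne0$.

Fix a vector $\xi$ with at least one and at most $r$ zeros, so that $u_a(b)=0$. Choose $I$ of size $r$ containing all its zero positions. In the coordinates of the $c_i$, expression (4) is a multilinear polynomial of degree at most $r$. The term for $I$ is nonzero. It cannot cancel, because different terms involve different sets of blocks $c_i$. A nonzero multilinear polynomial of degree at most $r$ over $\mathbb F_2$ equals one with probability at least $2^{-r}$.

The desired probability is thus at least $2^{-h-r}\sum_{i=1}^r\binom hi$. For $r=h$, this equals $2^{-h}(1-2^{-h})$. For $r<h$, the sum is at least $\sum_{i=1}^r\binom{r+1}i=2^{r+1}-2\ge2^r$, which gives at least $2^{-h}$. ∎

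**Lemma 7.** *For $2\le z<2^m$ and $t\ge1$, there is an explicit $(z,2^t)$-system with at most $2^{tm^h}$ points and the following property. Its points and lines map to $\{0,1\}^{2^{mh+t}}$ so that the Hamming distance from a point $x$ to a line $\ell$ is exactly $\Delta=2^{h(m-1)}$ if $x\in\ell$, and at least $(3-2^{1-h})\Delta$ otherwise.*

*Proof.* Choose $z$ distinct forms $u_a$, and call them $u_1,\dots,u_z$. Let $X=W^t$, and let $\mathcal L_j$ consist of the cosets of $G_j=\{0,u_j\}^t$. Distinct subgroups $G_j$ intersect only in zero, so this is a $(z,2^t)$-system.

For $x=(x_1,\dots,x_t)$, write $x(b)=(x_1(b),\dots,x_t(b))$. Index the coordinates by pairs $(b,y)\in(\mathbb F_2^m)^h\times\mathbb F_2^t$. The vector of $x$ has a one at $(b,x(b))$ for every $b$, and zeros elsewhere.

For a line $\ell=x'+G_j$, the vector has a one at $(b,x'(b))$ for every $b$ with $u_j(b)=0$, and zeros elsewhere. This does not depend on the representative $x'$.

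The Hamming distance between the two vectors is
$$|\{b:u_j(b)=1\}|+2\,|\{b:u_j(b)=0,\ x(b)\ne x'(b)\}|.$$
The first term is $\Delta$, and the second vanishes if $x\in\ell$. If $x\notin\ell$, some component of $x-x'$ lies outside $\{0,u_j\}$. By Lemma 6, the second term is then at least $2(1-2^{-h})\Delta$. ∎

### 2.4 Proof of Theorem 1

Given a hypergraph $H$ with edges of size at most $k$, set
$$z=2k,\qquad m=\lceil\log_2(z+1)\rceil,\qquad t=\lceil6z\log_2(20zq^2)\rceil.$$
Label the system of Lemma 7 at random, and place the resulting clients and facilities at their vectors.

Nonincident Euclidean distances exceed incident ones by a factor of at least $\sqrt{3-2^{1-h}}>\beta$. Apply a Johnson–Lindenstrauss projection with random signs [23] and sufficiently small constant distortion. The dimension becomes $O(\log n)$, and the distortion can be checked. We can then choose a rational $R$ so that incident pairs are within distance $R$ and nonincident pairs are farther apart than $\beta R$.

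Give every client radius $R$ and every facility opening cost $f=nR$. The instance is feasible and has two properties:

- Every solution with radius factor $\beta$ opens lines that contain all clients.
- Every strictly fair solution, integral or fractional, has connection cost at most $f$.

**Parts (a) and (b).** Take $H$ from Lemma 3. Then $z=O(\gamma\log\gamma)$ and $\log q=O(\log\gamma\log N)$. Both $n$ and the construction time are at most $2^{O(tm^h)}$, where
$$tm^h=O\big(\gamma(\log\gamma)^{h+2}\log N\big).\tag{5}$$

Suppose the conclusion of Proposition 4 holds. If the formula is satisfiable, then
$$\mathrm{OPT}\le f(2\kappa|V|/\gamma+1)\le4f\kappa|V|/\gamma.$$
A $(\rho,\beta)$-approximation with $\rho\le\gamma/128$ then opens at most $\kappa|V|/32$ facilities. If the formula is unsatisfiable, every solution with radius factor $\beta$ opens more than $\kappa|V|/32$ facilities.

Run the algorithm, and accept if its output has radius factor $\beta$ and at most that many facilities. Satisfiable formulas are accepted with probability at least $1/2$, and unsatisfiable ones with probability at most $1/10$. Repetition gives a bounded-error algorithm for 3SAT.

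For (a), assume $\delta<1$ and take $\gamma=\Theta((\log N)^{2/\delta})$. By (5), $\log n\le\gamma^{1+\delta/2+o(1)}$, so $(\log n)^{1-\delta}=o(\gamma)$. The total running time is $2^{\operatorname{polylog}N}$.

For (b), take $\gamma=\Theta(\sqrt N)$. Then $\log n=O(\gamma(\log\gamma)^{h+3})$, so $\log n/(\log\log n)^{h+4}=o(\gamma)$. The total running time is $2^{\sqrt N\operatorname{polylog}N}$, which contradicts randomized ETH [24].

**Part (c).** Let $H$ be the complete $k$-uniform hypergraph on $2k$ vertices, so that $\tau(H)=k+1$ and $q=2k+1$. Every client lies on at least $k$ facilities. Opening each facility to extent $1/k$ gives
$$\mathrm{LP}\le fzL/k+f\le2fzL/k.$$
By Proposition 4, some labeling forces every solution with radius factor $\beta$ to open at least $zL(k+1)/(4q)\ge zL/8$ facilities. The gap is at least $k/16$. Here $\log n=\Omega(k)$ and $\log n=O(k(\log k)^{h+1})$, which proves the claim. ∎

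### 2.5 The endpoint and other norms

**Radius factor exactly $\sqrt3$.** In unrestricted dimension, the assumption of Theorem 1(a) also excludes a $((\log n)^{1/2-\delta},\sqrt3)$-approximation for every fixed $\delta>0$.

To see this, replace Lemma 7 by the axis-parallel lines of $[s]^z$, with $s=2^t$, and put $D=zs$. Map a point $x$ to the indicator vector of $\{(i,x_i):i\in[z]\}$. Map a line to the indicator vector of its $z-1$ fixed coordinates, plus $\frac1D\mathbf 1$.

Squared distances are $1-1/D$ for incident pairs and at least $3-1/D$ otherwise. The radius $R=1-1/(2D)$ satisfies $R^2\ge1-1/D$ and $3R^2<3-1/D$. Now $\log n=O(\gamma^2\log^3\gamma\log N)$, and the same argument applies with $\gamma=\Theta((\log N)^{1/\delta})$.

**Other norms.** The vectors in Lemma 7 are binary. If we omit the projection and the dimension bound, Theorem 1 therefore holds in $\ell_p$ for every fixed $1\le p<\infty$, whenever $\beta\ge1$ and $\beta^p<3-2^{1-h}$. In $\ell_1$ this covers every $\beta<3$, the full range of the general-metric lower bound of [1].

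## 3 Euclidean facility location with arbitrary radii

Throughout this section, put $\beta=\sqrt{3+2\varepsilon}\le\sqrt3+\varepsilon$. We identify clients and facilities with their positions.

### 3.1 Filtered radii and local facility sets

Solve (1), and let $F^*$ be its opening cost and $C_j^*$ the connection cost of client $j$. Irrational distances in the objective may be rounded within a factor of two, which changes only constants. All later tests use rational squared distances.

Let $r_j$ be the least radius containing at least half of the assignment of $j$, and put $F_j=\{i\in F:d(i,j)\le r_j\}$. Then
$$r_j\le R_j,\qquad r_j\le2C_j^*,\qquad\sum_{i\in F_j}y_i\ge\tfrac12.$$

We will use the next lemma twice, once for facilities and once for clients.

**Lemma 8.** *Let $v_1,\dots,v_T$ lie within distance $r$ of a point $o$. Let $\mu_t$ be the average of $v_1,\dots,v_t$ with weights proportional to $1,\dots,t$. Suppose $\alpha>0$ and*
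$$\|v_{t+1}-\mu_t\|^2>\|v_{t+1}-o\|^2+\alpha r^2\qquad(1\le t<T).$$
*Then $T\le2+6/\alpha$.*

*Proof.* We may assume $T\ge2$, which forces $r>0$. Normalize so that $o=0$ and $r=1$. The hypothesis says $2\langle v_{t+1},\mu_t\rangle<\|\mu_t\|^2-\alpha$. Since $(t+2)\mu_{t+1}=t\mu_t+2v_{t+1}$,
$$(t+2)^2\|\mu_{t+1}\|^2\le t(t+2)\|\mu_t\|^2-2\alpha t+4.$$
Put $\Phi_t=t(t+1)\|\mu_t\|^2$. Multiplying by $(t+1)/(t+2)$ gives $\Phi_{t+1}\le\Phi_t+4-2\alpha(t-1)$. As $\Phi_1\le2$,
$$0\le\Phi_T\le2+4(T-1)-\alpha(T-1)(T-2).$$
Hence $\alpha(T-2)\le6$. ∎

**Lemma 9.** *Put $K=2+6/\varepsilon$. For every client $j$, one can compute sets $Q_j,T_j\subseteq F_j$ and a point $\mu_j$ in the convex hull of $Q_j$ such that*
$$\sum_{i\in Q_j}f_i\le2K\sum_{i\in T_j}f_iy_i,\qquad\|i-\mu_j\|^2\le\|i-j\|^2+\varepsilon r_j^2\quad(i\in T_j).\tag{6}$$

*Proof.* Order $F_j$ as $i_1,i_2,\dots$ by nondecreasing opening cost. We grow a sequence of facilities and maintain its weighted average $\mu$ as in Lemma 8. Stage 1 starts the sequence with $i_1$.

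In stage $a$, as long as some $i\in\{i_1,\dots,i_a\}$ has $\|i-\mu\|^2>\|i-j\|^2+\varepsilon r_j^2$, append it and update $\mu$. Let $n_a$ be the number of terms added in stage $a$. Lemma 8 gives $\sum_an_a\le K$.

We claim that some stage $a$ satisfies
$$\sum_{b\le a}(n_b-2Ky_{i_b})f_{i_b}\le0.$$
If $f_{i_1}=0$, take $a=1$. Otherwise, suppose all these partial sums are positive. Summation by parts with the nonincreasing weights $1/f_{i_b}$ gives $\sum_bn_b>2K\sum_by_{i_b}\ge K$, a contradiction.

For such a stage, put $T_j=\{i_1,\dots,i_a\}$. Let $Q_j$ and $\mu_j$ be the set of terms and their weighted average at the end of that stage. A term added in stage $b$ costs at most $f_{i_b}$, so (6) holds. ∎

### 3.2 Choosing representatives

Process the clients in nondecreasing order of $r_j$. If no open facility is within $\beta r_j$ of $j$, make $j$ a *representative* and open $Q_j$.

**Lemma 10.** *Each facility belongs to $T_j$ for at most $2+48/\varepsilon$ representatives $j$.*

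*Proof.* Place the facility at the origin. Let $j_1,\dots,j_T$ be the representatives in question, in processing order. Assume $T\ge2$, and put $r=r_{j_T}$.

Fix $s=j_a$ with $a<T$, and write $\mu=\mu_s$. Every member of $Q_s$ is within $r+2r_s$ of $j_T$, yet farther than $\beta r$ from it. Hence $r_s>(\beta-1)r/2$, and so $r_s^2\ge r^2/8$.

Let $j$ be any later member of the list. Each $i\in Q_s$ satisfies
$$\|j-i\|^2-\|s-i\|^2>\beta^2r_j^2-r_s^2.$$
The left side is affine in $i$, so the inequality also holds with $\mu$ in place of $i$. Since $\|j\|\le r_j$ and $r_j\ge r_s$, we obtain
$$\|j-\mu\|^2-\|j\|^2-\|s-\mu\|^2>(1+2\varepsilon)r_s^2.\tag{7}$$
The left side of (7) is affine in $j$. Thus (7) holds for every convex combination $w$ of $j_{a+1},\dots,j_T$.

Expanding the squares verifies the identity
$$\|w-s\|^2=\big(\|w-\mu\|^2-\|w\|^2-\|s-\mu\|^2\big)+\|w+\mu-s\|^2-\big(\|\mu\|^2-\|s\|^2\big).$$
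The origin belongs to $T_s$, so the last bracket is at most $\varepsilon r_s^2$ by (6). Therefore
$$\|w-s\|^2>(1+\varepsilon)r_s^2\ge\|s\|^2+\varepsilon r^2/8.$$
Apply Lemma 8 to the reversed sequence $j_T,\dots,j_1$, with $\alpha=\varepsilon/8$. ∎

### 3.3 Proof of Theorem 2

Every client is served within $\beta r_j\le\beta R_j$. The total connection cost is at most $2\beta\sum_jC_j^*$. By (6) and Lemma 10, the opening cost is at most
$$2K\,(2+48/\varepsilon)\,F^*=O(\varepsilon^{-2})F^*.$$
Since $\mathrm{LP}\le\mathrm{OPT}$, the theorem follows. ∎

## 4 Conclusion

In high-dimensional Euclidean space, a fixed radius violation below $\sqrt3$ gains almost nothing over enforcing the radii exactly, under the assumptions of Theorem 1. Any fixed violation above $\sqrt3$ permits a constant cost factor.

Three questions remain. Our reductions are randomized and take superpolynomial time, so we do not obtain nearly logarithmic hardness from $\mathrm P\ne\mathrm{NP}$ alone. We do not know whether the remaining powers of $\log\log n$ can be removed, or whether some $(o(\log n),1+\varepsilon)$-approximation exists. Finally, the best cost factor at $\sqrt3$, and its growth as $\beta$ decreases to $\sqrt3$, are undetermined.
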